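# Linear Robust Counterparts of Nearly Optimal Size for Arbitrary ϕ-Divergences

Claude

*Autonomous unpublished manuscript*

This paper concerns robust linear constraints whose uncertainty region is a ϕ-divergence ball around a nominal distribution on $m$ scenarios. Ben-Tal et al. (2013) reduced such a constraint to a convex system with one nonlinear term per scenario, and established tractability divergence by divergence. We prove that for every closed, convex, nonnegative ϕ there is a *linear* system that implies the robust constraint and overstates its safety margin by a factor of at most $1+\varepsilon$. For a uniform nominal distribution the system has, apart from the problem data, $O(m\log(2/\varepsilon)+\varepsilon^{-1/2}\log^5(2m/\varepsilon))$ nonzero coefficients, against roughly $m\varepsilon^{-1/2}$ for the usual linearization. In the worst case over ϕ, the first term is optimal up to a constant and the second up to logarithmic factors. For other nominal distributions the upper bound holds up to factors polylogarithmic in $1/\varepsilon$ and in the reciprocal of the smallest positive probability. If ϕ is piecewise linear with $k$ pieces and the nominal distribution is uniform, we obtain an exact counterpart of size $O(m\log 2k+k\log^2 2k)$ instead of $O(mk)$.

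*Key words:* robust optimization; ϕ-divergence; extended formulations; sorting networks

## 1. Introduction

Since the work of Ben-Tal and Nemirovski (1998), a central task in robust optimization has been to replace a constraint that must hold throughout an uncertainty region by a finite system, its *robust counterpart*. Ben-Tal et al. (2009) give a general account. For uncertain probability vectors, the basic result is Theorem 1 of Ben-Tal et al. (2013). It turns a linear constraint over a ϕ-divergence region into a convex system in which the conjugate of ϕ occurs once per scenario.

What can be done with that system depends on ϕ. Among the divergences treated in that paper, only the variation distance leads to linear programming (LP). The others lead to conic quadratic programming (CQP) or to a self-concordant barrier, by arguments that use the formula for ϕ. A general ϕ can be replaced by a piecewise linear function, but the size of the resulting LP is the number of scenarios *times* the number of pieces.

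We show that this product can be replaced by a sum, up to logarithmic factors. Size means the number of nonzero coefficients, not counting the problem data. Divergence functions are closed, convex and nonnegative, and need no smoothness or closed form.

- Every ϕ admits a safe linear counterpart of relative accuracy $\varepsilon$ and size $m+\varepsilon^{-1/2}$, up to factors polylogarithmic in $1/\varepsilon$ and $1/q_{\min}$. Here $q_{\min}$ is the smallest positive nominal probability. For an intersection of $L$ regions only the second term grows, nearly linearly in $L$ (Theorem 1).
- If ϕ has $k$ linear pieces and the nominal distribution consists of the frequencies in a sample of size $N$, there is an exact linear counterpart of size $m+k$, up to factors polylogarithmic in $k$ and $N$. Breakpoints and slopes may be arbitrary real numbers (Theorem 2).
- For a uniform nominal distribution, the cost per scenario is $O(\log(2/\varepsilon))$ in the first result and $O(\log 2k)$ in the second. Both orders are optimal in the worst case. The term $\varepsilon^{-1/2}$ is needed up to a logarithm, even if CQP constraints are allowed (Theorem 3).

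**Table 1. Size of the counterpart for a uniform nominal distribution**

| Region | Scenario by scenario | This paper | Worst-case lower bound |
|---|---|---|---|
| $k$ linear pieces, exact | $O(mk)$ | $O(m\log 2k+k\log^2 2k)$ | $\Omega(m\log k)$ |
| Any ϕ, accuracy $\varepsilon$ | $O(m\varepsilon^{-1/2}\Lambda)$ | $O(m\log\frac2\varepsilon+\varepsilon^{-1/2}\Lambda^5)$ | $\Omega\big(m\log\frac1\varepsilon+\varepsilon^{-1/2}/\log\frac1\varepsilon\big)$ |
| $L$ divergences, accuracy $\varepsilon$ | $O(mL\varepsilon^{-1/2}\Lambda)$ | $O(m\log\frac2\varepsilon+L\varepsilon^{-1/2}\Lambda^5)$ | |

*Notes.* $\Lambda=\log(2Lm/\varepsilon)$, with $L=1$ in the second row. The lower bounds are for $m\ge4$ and $\varepsilon\le1/4$.

The construction rests on one observation. Sort the likelihood ratios of the scenarios *together with the breakpoints* of a piecewise linear ϕ. Then ϕ is affine between neighbors in the sorted list, so neighbors can be averaged in pairs without error. This halves the list, and the step can be expressed by linear constraints.

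We turn to the literature. The duality theorem of Ben-Tal et al. (2013) has been extended to two-stage problems (Bayraksan and Love 2015), to risk measures (Postek et al. 2016) and to general probability spaces (Shapiro 2017, Kuhn et al. 2025). For a general ϕ on finitely many scenarios, these reformulations keep one conjugate term per scenario. Caunhye and Alem (2023) use piecewise linear divergences to obtain linear counterparts.

The closest result to Theorem 1 is that of Ben-Tal and Nemirovski (2001), who approximate the $m$-dimensional Euclidean ball by an LP of the optimal size $O(m\log(2/\varepsilon))$. Combined with the conic approximations of Fawzi et al. (2019) and Ye and Xie (2021), it gives a polylogarithmic cost per scenario for logarithms and exponentials. These constructions exploit the special form of the function.

For a general function with $k$ pieces, the best bound known to us treats each scenario separately and uses $O(mk^{2/3})$ inequalities (Shitov 2014, revised version). Separate descriptions of the $m$ epigraphs cannot improve on the order $m\sqrt k$, because a generic $k$-gon needs $\sqrt{2k}$ inequalities (Fiorini et al. 2012). Liu (2026) shows that a joint description of many copies of a particular polytope saves a constant fraction of the inequalities. For the sums considered here, the cost per scenario falls to $O(\log 2k)$. Our main borrowed tool is the linear relaxation of sorting networks of Goemans (2015); see also Kaibel and Pashkovich (2011). Other borrowed ideas are credited where they are used.

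Linear formulations are reviewed in §2 and ϕ-divergence regions in §3. The counterparts are derived in §4, and the lower bounds in §5. Implementation and examples are the subject of §6, and §7 lists open questions.

## 2. Introduction to Linear Formulations

We study the constraint
$$
(a+Bp)^Tx\le\beta,\qquad\forall p\in U, \tag{1}
$$
where $x\in\mathbb R^n$ is the decision vector and $p\in\mathbb R^m$ is uncertain. Let $X(U)$ be its solution set. Logarithms are to base 2, $e$ is the all-ones vector, and $t^+=\max\{t,0\}$. Implied constants are absolute unless stated otherwise.

A *linear formulation* of a set is a finite system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto that set. A *conic quadratic formulation* may also bound Euclidean norms of affine maps by affine functions. The *size* of a formulation is its number of nonzero coefficients, constant terms included.

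The first proposition is LP duality.

**Proposition 1 (see Ben-Tal et al. 2009).** *If $\hat U=\{p\mid\exists v:\ Ep+Fv\le g\}$ is nonempty, then $x\in X(\hat U)$ if and only if some $\pi$ satisfies*
$$
a^Tx+g^T\pi\le\beta,\qquad E^T\pi=B^Tx,\qquad F^T\pi=0,\qquad\pi\ge0. \tag{2}
$$

It therefore suffices to find small formulations of uncertainty regions.

For $y\in\mathbb R^r$, let $y^\downarrow$ be the nonincreasing rearrangement of $y$, let $T_h(y)$ be the sum of its $h$ largest entries, and put $H(y,t)=\sum_i(y_i-t)^+$. We use the elementary identities
$$
H(y,t)=\max_{0\le h\le r}\{T_h(y)-ht\},\qquad T_h(y)=\min_{t\in\mathbb R}\{ht+H(y,t)\}. \tag{3}
$$

**Proposition 2 (Goemans 2015).** *There is a relation $o\in\mathcal S(y)$ between vectors of $\mathbb R^r$, with a linear formulation of size $O(r\log 2r)$, such that:*

*(i) $y^\downarrow\in\mathcal S(y)$;*

*(ii) every $o\in\mathcal S(y)$ is nonincreasing, satisfies $\sum_if(o_i)\ge\sum_if(y_i)$ for all convex $f:\mathbb R\to\mathbb R$, and satisfies $o_1+\dots+o_h\ge T_h(y)$ for all $h$.*

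**Proof of Proposition 2.** We recall the argument. Ajtai et al. (1983) give a sorting network on $r$ inputs with $O(r\log 2r)$ comparators. Replace a comparator with inputs $s,s'$, larger output $t$ and smaller output $t'$ by
$$
t\ge s,\qquad t\ge s',\qquad t+t'=s+s'.
$$
Require the final output $o$ to be nonincreasing. Running the true network proves (i). The relaxed comparator implies $f(t)+f(t')\ge f(s)+f(s')$ for convex $f$, which gives the first inequality in (ii). The second follows from it by (3). Q.E.D.

## 3. Introduction to ϕ-Divergence Regions

### 3.1. Definitions

A *divergence function* is a closed convex function $\phi:\mathbb R\to[0,\infty]$ with $\phi(1)=0$ and $\phi(t)=\infty$ for $t<0$. Fix a probability vector $q\in\mathbb R^m$, and put $P=\{i\mid q_i>0\}$ and $q_{\min}=\min_{i\in P}q_i$. For $p\ge0$,
$$
I_\phi(p,q)=\sum_{i\in P}q_i\phi(p_i/q_i)+\phi^\infty\sum_{i\notin P}p_i,
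$$
where $\phi^\infty=\lim_{t\to\infty}\phi(t)/t$ and $0\cdot\infty=0$.

All functions in Table 2 of Ben-Tal et al. (2013) are nonnegative. More generally, if $e^Tp=1$ and ϕ is finite near 1, subtracting a supporting line at 1 makes ϕ nonnegative without changing $I_\phi$.

Throughout, the uncertainty region is
$$
U=\{p\ge0\mid Cp\le d,\ \ I_{\phi_\ell}(p,q)\le\rho_\ell,\ \ \ell=1,\dots,L\}, \tag{4}
$$
where the $\phi_\ell$ are divergence functions, $\rho_\ell>0$, and $Cq\le d$. We write $D$ for the number of nonzero entries of $a,B,\beta,C,d$.

For $L=1$ and $q>0$, Theorem 1 of Ben-Tal et al. (2013) states that (1) holds exactly when
$$
a^Tx+d^T\eta+\rho\lambda+\lambda\sum_iq_i\,\phi^*\!\left(\frac{(B^Tx-C^T\eta)_i}{\lambda}\right)\le\beta \tag{5}
$$
for some $\eta\ge0$ and $\lambda\ge0$. Here $\phi^*$ is the conjugate, and $\lambda\phi^*(\cdot/\lambda)$ is suitably extended to $\lambda=0$. Their Corollary 4 treats general $L$ with $mL$ conjugate terms.

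In general $X(U)$ is not a polyhedron, so a linear counterpart has to be approximate. We call a formulation of a set $\hat X$ an *$\varepsilon$-accurate counterpart* of (1) if
$$
X\big(q+(1+\varepsilon)(U-q)\big)\subseteq\hat X\subseteq X(U). \tag{6}
$$
To interpret this, write (1) as $(a+Bq)^Tx+\Delta(x)\le\beta$, with safety margin $\Delta(x)=\sup_{p\in U}(p-q)^TB^Tx$. Every point of $\hat X$ is robustly feasible. Every point that stays feasible with margin $(1+\varepsilon)\Delta(x)$ belongs to $\hat X$.

### 3.2. Construction of Piecewise Linear Minorants

The rate $\delta^{-1/2}$ for approximating convex functions of one variable is classical; see Rote (1992). We need a version whose constants do not depend on the function.

**Lemma 1.** *Let $g:[0,\infty)\to[0,\infty]$ be closed and convex with $g(0)=0$. Let $M\ge1$ and $0<\delta\le1/8$. There are $R\in[0,\infty]$ and a function*
$$
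\psi(u)=\sum_jc_j(u-b_j)^+,\qquad b_j,c_j\ge0,
$$
*with $O(\delta^{-1/2}\log(M/\delta))$ terms, such that $g(u)\le M$ implies $u\le R$, and*
$$
g((1-2\delta)u)-\delta\le\psi(u)\le g(u)\qquad\text{for all real }u\in[0,R]. \tag{7}
$$

**Proof of Lemma 1.** The function $g$ is nondecreasing. Put $R=\sup\{u\mid g(u)\le M\}$. If $R=0$, take $\psi=0$. If $R=\infty$, convexity gives $g=0$, and we again take $\psi=0$. Otherwise rescale the argument so that $R=1$. Closedness gives $g(1)\le M$.

On $[0,1]$ the function $\tilde g(u)=g((1-\delta)u)$ is continuous and convex, with slopes in $[0,M/\delta]$. Hence
$$
\tilde g(u)=\int_0^{M/\delta}(u-b(s))^+\,ds,
$$
where $b(s)=\inf\{u\in[0,1)\mid\tilde g'_+(u)>s\}$ and $\inf\emptyset=1$. The function $b$ is nondecreasing.

Cut $(0,M/\delta)$ at the points $\delta(1+\sqrt\delta)^i$, and at the points where $b$ passes the levels $(\delta^2/M)(1+\sqrt\delta)^i$, for $i=0,1,\dots$. This gives $O(\delta^{-1/2}\log(M/\delta))$ open intervals $J$. Let $b_J$ be the mean of $b$ on $J$, and define
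$$
\psi(u)=\sum_J|J|\,(u-b_J)^+ .
$$
By Jensen's inequality, $\psi\le\tilde g\le g$ on $[0,1]$.

Fix $u\in[0,1]$. An interval contributes to $\tilde g(u)-\psi(u)$ only if $\inf_Jb<u<\sup_Jb$. There is at most one such interval, and it contributes at most $|J|(\sup_Jb-\inf_Jb)$. If $J\subseteq(0,\delta)$, or if $b\le\delta^2/M$ on $J$, this is at most $\delta$.

Otherwise put $s_0=\inf J$. Then $|J|\le\sqrt\delta\,s_0$ and $\sup_Jb-\inf_Jb\le\sqrt\delta\,u$, so the contribution is at most $\delta us_0$. The intervals to the left of $J$ have total length $s_0$, and their means are below $u$. Thus $\psi((1+\delta)u)\ge\psi(u)+\delta us_0$.

In all cases $\tilde g(u)\le\psi((1+\delta)u)+\delta$. Replace $u$ by $u/(1+\delta)$ and use $(1-\delta)/(1+\delta)\ge1-2\delta$. Q.E.D.

## 4. Linear Robust Counterpart with ϕ-Divergence Uncertainty

We first develop two ways of aggregating scenarios within an LP, one exact and one approximate. We then combine them.

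### 4.1. Exact Aggregation

For $b\in\mathbb R^k$ define
$$
Z_r(b)=\{(u,z)\in\mathbb R^r\times\mathbb R^k\mid H(u,b_j)\le z_j,\ \ j=1,\dots,k\}.
$$
The usual formulation has a variable for each of the $rk$ terms $(u_i-b_j)^+$.

**Lemma 2.** *For every $b\in\mathbb R^k$, the set $Z_r(b)$ has a linear formulation of size $O(r\log 2k+k\log^2 2k)$.*

**Proof of Lemma 2.** *Step 1: halving.* Let $\tilde b=b$ if $r+k$ is even, and $\tilde b=(b,b_1)$ otherwise. Then $y=(u,\tilde b)$ has length $2r'$, where $r'=\lceil(r+k)/2\rceil$. We claim that $(u,z)\in Z_r(b)$ if and only if there are $o,v,z'$ with
$$
\begin{cases}
o\in\mathcal S(y),\\
2v_i=o_{2i-1}+o_{2i},& i=1,\dots,r',\\
2z'_j=z_j+H(\tilde b,b_j),& j=1,\dots,k,\\
(v,z')\in Z_{r'}(b).
\end{cases} \tag{8}
$$
Note that the numbers $H(\tilde b,b_j)$ are constants.

Let $v^*$ be the vector of pair averages obtained from $o=y^\downarrow$. Each $b_j$ is an entry of $y$, so it does not lie strictly between consecutive entries of $y^\downarrow$. Hence $t\mapsto(t-b_j)^+$ is affine between the two members of each pair, and
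$$
2H(v^*,b_j)=H(y,b_j)=H(u,b_j)+H(\tilde b,b_j). \tag{9}
$$
If $(u,z)\in Z_r(b)$, the choice $o=y^\downarrow$ therefore satisfies (8).

Conversely, take any solution of (8). By Proposition 2, for every $h$,
$$
T_h(v)\ge\tfrac12(o_1+\dots+o_{2h})\ge\tfrac12T_{2h}(y)=T_h(v^*).
$$
By (3), $H(v^*,b_j)\le H(v,b_j)\le z_j'$. Now (9) gives $H(u,b_j)\le z_j$, which proves the claim.

Let $\mu(r,k)$ be the least size that suffices for all instances with at most $r$ entries $u_i$ and at most $k$ breakpoints. We have shown that
$$
\mu(r,k)\le\mu(\lceil(r+k)/2\rceil,k)+O\big((r+k)\log(r+k)\big). \tag{10}
$$

*Step 2: the case $r=2k$.* Splitting the breakpoints into two sets gives $\mu(4k,2k)\le2\mu(4k,k)$. One application of (10) reduces $4k$ entries to at most $3k$, and a second reduces them to $2k$. Thus
$$
\mu(4k,2k)\le2\mu(2k,k)+O(k\log 2k).
$$
Induction over powers of two, together with monotonicity, gives $\mu(2k,k)=O(k\log^2 2k)$.

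*Step 3: general $r$.* If $r>2k$, then $\lceil(r+k)/2\rceil\le(3r+1)/4\le5r/6$. Iterating (10) until at most $2k$ entries remain gives
$$
\mu(r,k)=O(r\log 2r+k\log^2 2k).
$$
This proves the lemma for $r\le k^2$. For $r>k^2$, divide the entries of $u$ into at most $2r/k^2$ groups of at most $k^2$ entries. Give each group its own copy of $z$, and require $z$ to dominate the sum of the copies. Each group costs $O(k^2\log 2k)$, so the total is $O(r\log 2k)$. Q.E.D.

A *weighted list* consists of variables $u_1,\dots,u_r$ and constant weights $w_1,\dots,w_r>0$. Suppose that the weights take at most $G$ values. Applying Lemma 2 to each weight separately, we find that the system
$$
\sum_iw_i(u_i-b_j)^+\le z_j,\qquad j=1,\dots,k, \tag{11}
$$
has a linear formulation of size $O(r\log 2k+Gk\log^2 2k)$.

### 4.2. Approximate Aggregation

In our application $k$ depends on $L$ and $q_{\min}$. The next lemma keeps this dependence out of the cost per scenario. Halving a sorted buffer while protecting its extreme entries is an idea from relative-error quantile sketches (Cormode et al. 2023). We adapt it to linear constraints.

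Let $\mathcal F$ be the class of nonnegative, nondecreasing, convex functions $\mathbb R\to\mathbb R$.

**Lemma 3.** *Let $0<\delta\le1/8$, and let $(w,u)$ be a weighted list of length $r$ with at most $G$ distinct weights. There is a weighted list $(w',u')$ with $O(G\log 2r)$ distinct weights, whose length $r'$ satisfies $r'\le r$ and $r'=O(\delta^{-1}G\log^3 2r)$. It is linked to $u$ by a linear system of size $O(r\log(1/\delta))$ such that:*

*(i) every $u$ extends to a solution with $\sum_iw_i'f(u_i')\le\sum_iw_if(u_i)$ for all $f\in\mathcal F$;*

*(ii) every solution satisfies $\sum_iw_i'f(u_i')\ge(1-2\delta)\sum_iw_if(u_i)$ for all $f\in\mathcal F$.*

**Proof of Lemma 3.** We proceed in rounds $j=1,2,\dots$. A round will only keep or double weights, so at most $jG$ weights occur at the start of round $j$. Put $h=\lceil j^2/\delta\rceil$, and stop if the list has at most $6hjG$ entries.

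Otherwise form as many disjoint groups of $3h$ entries of equal weight as possible. Fewer than $3hjG$ entries are left over, so the groups contain more than half of the list. For a group $y$ of weight $\omega$, introduce $o\in\mathcal S(y)$. Replace the group by $o_1,\dots,o_h$, each with weight $\omega$, and by
$$
v_i=\tfrac12(o_{h+2i-1}+o_{h+2i}),\qquad i=1,\dots,h,
$$
each with weight $2\omega$.

Choosing $o=y^\downarrow$ in every group proves (i), by convexity.

For (ii), let $o\in\mathcal S(y)$ and $f\in\mathcal F$. Since $o$ is nonincreasing,
$$
2f(v_i)\ge f(o_{h+2i})+f(o_{h+2i+1}),
$$
where $f(o_{3h+1})$ is read as 0. The new weighted sum for the group, divided by $\omega$, is therefore at least
$$
\sum_if(o_i)-f(o_{h+1})\ \ge\ \Big(1-\frac1h\Big)\sum_if(o_i)\ \ge\ \Big(1-\frac1h\Big)\sum_if(y_i).
$$
Over all rounds, the factor retained is at least $1-\delta\sum_jj^{-2}\ge1-2\delta$.

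Each round multiplies the length by at most $5/6$. Hence there are $O(\log 2r)$ rounds, which gives the bounds on $r'$ and on the number of weights. Round $j$ has size $O((5/6)^jr\log(j/\delta))$, and these sizes sum to $O(r\log(1/\delta))$. Q.E.D.

### 4.3. The Robust Counterpart

We can now prove the main result.

**Theorem 1.** *Let $U$ be given by (4), let $0<\varepsilon\le1$, and put $\Lambda=\log(2L/(\varepsilon q_{\min}))$.*

*(a) If $q$ takes at most $G$ distinct positive values, then (1) has an $\varepsilon$-accurate linear counterpart of size*
$$
O\big(D+m\log(2/\varepsilon)+GL\,\varepsilon^{-1/2}\Lambda^5\big).
$$

*(b) For every $q$ and every $\gamma\in(0,1]$, it has one of size*
$$
O\big(D+\gamma^{-1}m\log(2/\varepsilon)+L\,\varepsilon^{-1/2-\gamma}\Lambda^6\big).
$$
*In particular, $\gamma=1/\log(2/\varepsilon)$ gives size $O(D+m\log^2(2/\varepsilon)+L\varepsilon^{-1/2}\Lambda^6)$.*

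**Proof of Theorem 1.** By Proposition 1, it suffices to formulate, within the stated size, a set $\hat U$ with
$$
U\subseteq\hat U\subseteq q+(1+\varepsilon)(U-q). \tag{12}
$$

*Step 1: construction.* Put $\delta=\varepsilon/12$. Introduce the variables $u_i=p_i/q_i-1$ for $i\in P$, and $p_0=\sum_{i\notin P}p_i$. For $s\in\{+1,-1\}$ and $u\ge0$, let $g_{\ell s}(u)=\phi_\ell(1+su)/\rho_\ell$. With $\kappa_\ell=\phi_\ell^\infty/\rho_\ell$ we have
$$
\frac{I_{\phi_\ell}(p,q)}{\rho_\ell}=\kappa_\ell p_0+\sum_s\sum_{i\in P}q_i\,g_{\ell s}\big((su_i)^+\big). \tag{13}
$$

Apply Lemma 1 to each $g_{\ell s}$ with $M=1/q_{\min}$. This gives numbers $R_{\ell s}$ and functions $\psi_{\ell s}\in\mathcal F$ that vanish on $(-\infty,0]$. Put $R_s=\min_\ell R_{\ell s}$. List the breakpoints of all these functions, with repetitions, as $b_1,\dots,b_k$, padding the list if needed so that $k\ge L$. Then $k=O(L\varepsilon^{-1/2}\Lambda)$, and
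$$
\psi_{\ell s}(u)=\sum_jc_{\ell sj}(u-b_j)^+,
$$
where the $c_{\ell sj}$ are nonnegative and at most $k$ of them are nonzero.

Choose numbers $\tilde q_i\in[(1-\delta)q_i,q_i]$ for $i\in P$, and write each as a sum of positive terms. The choice is made in Step 4. Suppose that there are $r$ terms in all, taking at most $G$ values.

For each sign $s$, form the weighted list that has one entry $su_i$ of weight $\omega$ for each term $\omega$ of $\tilde q_i$. Shorten it by Lemma 3, and impose (11) on the shortened list, with right-hand sides $z_{sj}$. Finally add
$$
\begin{cases}
p\ge0,\quad Cp\le d,\\
su_i\le R_s,& i\in P,\ s=\pm1,\\
\kappa_\ell p_0+\sum_{s,j}c_{\ell sj}z_{sj}\le1,&\ell=1,\dots,L.
\end{cases} \tag{14}
$$
A bound with $R_s=\infty$ is omitted. If $\kappa_\ell=\infty$, we drop that term and impose $p_0=0$. Let $\hat U$ be the projection of the whole system onto $p$.

*Step 2: the first inclusion.* Let $p\in U$. The terms in (13) are nonnegative, so $g_{\ell s}((su_i)^+)\le M$ and hence $su_i\le R_s$. Choose the shortened lists as in Lemma 3(i), and choose $z_{sj}$ to give equality in (11). By (7),
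$$
\sum_jc_{\ell sj}z_{sj}\le\sum_{i\in P}\tilde q_i\,\psi_{\ell s}(su_i)\le\sum_{i\in P}q_i\,g_{\ell s}\big((su_i)^+\big).
$$
Thus (14) holds, and $p\in\hat U$.

*Step 3: the second inclusion.* Let $p\in\hat U$. By Lemma 3(ii) and $(1-2\delta)(1-\delta)\ge1-3\delta$,
$$
\kappa_\ell p_0+\sum_s\sum_{i\in P}q_i\,\psi_{\ell s}(su_i)\le\frac1{1-3\delta}.
$$
Put $p'=q+(1-2\delta)(p-q)$. For each $i$, at most one sign has $su_i>0$. Hence (7) and (13) give
$$
\frac{I_{\phi_\ell}(p',q)}{\rho_\ell}\le\frac1{1-3\delta}+\delta\le\frac1{1-4\delta}.
$$
The divergence is convex and vanishes at $q$, so $q+(1-4\delta)(1-2\delta)(p-q)$ satisfies all divergence constraints. This point lies on the segment from $q$ to $p$, so it also satisfies the linear constraints and belongs to $U$. Finally,
$$
(1-4\delta)(1-2\delta)\ge1-\varepsilon/2\ge1/(1+\varepsilon),
$$
and (12) follows from the convexity of $U$.

*Step 4: size.* Both choices of terms below have $r=O(|P|\log(1/\delta))$. Since $|P|\le1/q_{\min}$, we get $\log 2r=O(\Lambda)$. Also $\log 2k=O(\Lambda)$. The system therefore has size
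$$
O\big(D+m+r\log(1/\delta)+r'\log 2k+Gk\Lambda^3\big),
$$
where $r'\le r$ and $r'=O(G\Lambda^3/\delta)$. If $k\le1/\delta$, then $r'\log 2k=O(r\log(1/\delta))$. If $k>1/\delta$, then $r'\log 2k=O(Gk\Lambda^4)$. In both cases the size is
$$
O\big(D+m+r\log(2/\varepsilon)+GL\varepsilon^{-1/2}\Lambda^5\big). \tag{15}
$$

For (a), take $\tilde q_i=q_i$ as a single term, so that $r\le m$.

For (b), put $h=\lceil\log(1/\delta)\rceil+1$. Obtain $\tilde q_i$ by keeping $h$ binary digits of $q_i$, starting with its leading one. The relative error is at most $\delta$, and all retained digits lie in the first $O(\Lambda)$ binary positions. Divide these positions into consecutive blocks of length $\lceil\gamma h\rceil$, the same for all $i$. Each block in which $\tilde q_i$ has a nonzero digit gives one term.

Each $i$ then has at most $\min\{h,\gamma^{-1}+2\}$ terms, so $r=O(m/\gamma)$. The terms take $G=O(\Lambda2^{\gamma h})=O(\Lambda\varepsilon^{-\gamma})$ values. Substitution in (15) proves (b). Q.E.D.

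For piecewise linear divergences no approximation is needed. Call ϕ *polyhedral* if it is piecewise linear, with finitely many pieces, on a closed interval and equals $\infty$ elsewhere.

**Theorem 2.** *Let $U$ be given by (4), where $\phi_1,\dots,\phi_L$ are polyhedral and have $k$ pieces in total.*

*(a) If $q$ takes at most $G$ distinct positive values, then $X(U)$ has a linear formulation of size*
$$
O(D+m\log 2k+Gk\log^2 2k).
$$

*(b) If $Nq$ is integral for a positive integer $N$, then $X(U)$ has a linear formulation of size*
$$
O\big(D+m\log(2+N/m)\log 2k+k\log^2(2k)\log 2N\big).
$$

**Proof of Theorem 2.** Let $R_{\ell s}$ now be the right endpoint of the domain of $g_{\ell s}$. On its domain, $g_{\ell s}$ equals a nonnegative combination of functions $(u-b)^+$ with $b\ge0$. At most $2k$ such terms occur altogether. Take this combination as $\psi_{\ell s}$, take $\tilde q=q$, and impose (11) on the lists without shortening them.

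By (13), the system consisting of (11) and (14) is then a formulation of $U$ itself. Its size is $O(D+m+r\log 2k+Gk\log^2 2k)$.

For (a), use one term per scenario. For (b), split $q_i=N_i/N$ according to the binary expansion of $N_i$. Then $G\le\log 2N$, and by concavity
$$
r\le\sum_i\log(1+N_i)\le m\log(1+N/m).
$$
Proposition 1 completes the proof. Q.E.D.

We record two corollaries. The first gives a range in which every divergence attains the bound that Ben-Tal and Nemirovski (2001) proved for the Euclidean ball.

**Corollary 1.** *Fix $c\ge1$ and $\theta\in(0,2)$. If $L=1$, $q_{\min}\ge m^{-c}$ and $m^{-2+\theta}\le\varepsilon\le1$, then (1) has an $\varepsilon$-accurate linear counterpart of size $O(D+m\log(2/\varepsilon))$. The constant depends only on $c$ and $\theta$.*

**Proof of Corollary 1.** Use Theorem 1(b) with $\gamma=\theta/8$. Then $\varepsilon^{-1/2-\gamma}\le m^{1-\theta/4}$ and $\Lambda=O(\log 2m)$, so the last term is $O(m)$. Q.E.D.

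The second concerns constraints that are nonlinear in $x$.

**Corollary 2.** *Consider the constraint $(a+Bp)^Tf(x)\le\beta$ for all $p\in U$, where $a^Tf$ and all components of $B^Tf$ are convex. Theorems 1 and 2 remain valid if the counterpart contains, besides a linear system of the stated size, the $m+1$ convex inequalities*
$$
a^Tf(x)\le y_0,\qquad B^Tf(x)\le y .
$$

**Proof of Corollary 2.** The sets $\hat U$ constructed above lie in $\mathbb R^m_+$. Hence the constraint holds on $\hat U$ if and only if some such $(y_0,y)$ satisfies $y_0+p^Ty\le\beta$ for all $p\in\hat U$. Apply Proposition 1 to this linear constraint. Q.E.D.

## 5. Optimality of the Robust Counterpart

The bounds of §4 raise three questions.

1. Is a cost of $\log(1/\varepsilon)$ per scenario necessary in Theorem 1?
2. Is a cost of $\log k$ per scenario necessary in Theorem 2?
3. Can the term $\varepsilon^{-1/2}$ be avoided by using CQP, or by encoding ϕ in a few real coefficients of very high precision?

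We answer them on the following instances. Let $m\ge4$, $L=1$ and $q=e/m$, and let $e^Tp=1$ be the only side constraint. Take $a=-e$, $B=mI$ and $\beta=1$, so that $D=O(m)$. With $u=mp-e$, the region and the robust feasible set become
$$
V=\Big\{u\ \Big|\ e^Tu=0,\ \sum_i\phi(1+u_i)\le m\rho\Big\},\qquad X=\{x\mid u^Tx\le1,\ \forall u\in V\}. \tag{16}
$$
Condition (6) reads $X/(1+\varepsilon)\subseteq\hat X\subseteq X$.

Question 3 requires a counting lemma. Normalizing formulations and then counting them is the method of Rothvoß (2013) and Averkov et al. (2018). Because we count nonzero coefficients, our normalization has to preserve sparsity. We also use a standard bound on sign patterns.

**Proposition 3 (Warren 1968; in this form Matoušek 2002, Theorem 6.2.1).** *If $s\ge v\ge2$, then $s$ real polynomials of degree at most $t$ in $v$ variables have at most $(50ts/v)^v$ sign patterns in $\{-,0,+\}^s$.*

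**Lemma 4.** *Let $S\ge2$ and $0<\eta\le1$. Suppose that $T$ nonempty subsets of the disk $\{\xi\in\mathbb R^2\mid\|\xi\|\le8\}$ have conic quadratic formulations of size at most $S$, and have pairwise Hausdorff distance at least $\eta$. Then $\log T=O(S\log(S/\eta))$.*

**Proof of Lemma 4.** *Step 1: normalization.* Let $K$ be one of the sets. Introduce a variable for each affine expression, write free auxiliary variables as differences of nonnegative ones, and split each norm into nested norms of pairs. The three-dimensional Lorentz cone is linearly isomorphic to the cone of positive semidefinite $2\times2$ matrices. Hence
$$
K=\{\xi\mid\exists Y\succeq0:\ A(\xi,Y,1)=0\}.
$$
Here $Y$ is block diagonal with blocks of order at most 2, and the matrix $A$ has $O(S)$ rows, columns and nonzero entries. We use coordinates for $Y$ that are orthonormal in the Frobenius norm.

Choose an $\eta/4$-net of $K$ consisting of $\nu=O(\eta^{-2})$ points $\xi^j\in K$, with corresponding matrices $Y^j$. Let $(\bar\xi,\bar Y)$ be the average of the pairs $(\xi^j,Y^j)$. Then $0\preceq Y^j\preceq\nu\bar Y$. Write $\bar Y=QQ^T$ block by block, with $Q$ of full column rank. Each $Y^j$ then equals $Q\tilde Y^jQ^T$ for some block diagonal $\tilde Y^j$ with $0\preceq\tilde Y^j\preceq\nu I$.

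Substitute $Y=Q\tilde YQ^T$, which multiplies the number of nonzero entries by at most three. Delete dependent rows, and call the new data $A$ and $Y$ again. The new system has three properties.

- Every solution with $Y\succeq0$ has $\xi\in K$.
- The vector $(\bar\xi,I,1)$ lies in $\ker A$.
- Each net point extends to a vector $(\xi,Y,1)\in\ker A$ with $Y\succeq0$ and norm at most $W$, where $W=(S/\eta)^{O(1)}$ is the same for all sets.

Call the block structure together with the zero pattern of $A$ the *type* of $K$. There are $S^{O(S)}$ types. Let
$$
\Pi=I-A^T(AA^T)^{-1}A
$$
be the orthogonal projector onto $\ker A$.

*Step 2: the projector determines the set.* Suppose that $K$ and $K'$ have the same type, and that $\|\Pi-\Pi'\|\le\omega/W$ in operator norm, where $\omega=\eta/100$. Let $w'=(\xi',Y',1)$ extend a net point of $K'$. Then $w=\Pi w'=(\xi,Y,\tau)$ lies in $\ker A$, and $\|w-w'\|\le\omega$.

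The vector $w+\omega(\bar\xi,I,1)$ also lies in $\ker A$. Its matrix part is positive semidefinite, and its last coordinate lies in $[1,1+2\omega]$. Hence
$$
\xi''=\frac{\xi+\omega\bar\xi}{\tau+\omega}\in K,\qquad\|\xi''-\xi'\|\le\omega+8\omega+16\omega=\eta/4 .
$$
By symmetry, $K$ and $K'$ are at Hausdorff distance at most $\eta/2$. They are therefore the same member of the family.

*Step 3: counting.* By Step 2, there is an integer $M=(S/\eta)^{O(1)}$ such that the projectors of distinct sets of one type differ by more than $1/M$ in some entry. All entries lie in $[-1,1]$. Distinct sets of one type thus give distinct sign patterns of
$$
\det(AA^T)\,(\Pi_{ij}-h/M),\qquad\text{for all }i,j\text{ and all integers }|h|\le M .
$$
These are $(S/\eta)^{O(1)}$ polynomials of degree $O(S)$ in the $O(S)$ nonzero entries of $A$. By Proposition 3, each type contains at most $(S/\eta)^{O(S)}$ sets. Q.E.D.

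Part (a) of the next theorem is the lower bound of Ben-Tal and Nemirovski (2001), transferred to the instances (16).

**Theorem 3.** *Consider the instances (16) with $m\ge4$, and let $0<\varepsilon\le1/4$. Formulations may have arbitrary real coefficients.*

*(a) For $\phi(t)=(t-1)^2$ on $t\ge0$ and $\rho=1/m$, every $\varepsilon$-accurate linear counterpart has size at least $\frac{m-2}{2}\log\frac1{2\varepsilon}$.*

*(b) For every $k\ge1$ there are a polyhedral ϕ with $2k$ pieces and a radius $\rho$ such that every linear formulation of $X$ has size at least $\lfloor m/4\rfloor\log 2k$.*

*(c) There is a divergence function ϕ, depending on $\varepsilon$ and $m$, such that for $\rho=1/m$ every $\varepsilon$-accurate linear or conic quadratic counterpart has size $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$.*

**Proof of Theorem 3.** A polyhedron defined by $S$ inequalities has at most $2^S$ nonempty faces. Hence a polytope that is a linear image of it has at most $2^S$ vertices. We use this in (a) and (b).

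(a) Here $V$ is the unit ball of $e^\perp$, and $X=V+\mathbb Re$. The orthogonal projection of $\hat X$ onto $e^\perp$ is a polytope between $V/(1+\varepsilon)$ and $V$. For each unit vector $y\in e^\perp$ it has a vertex $v$ with $y^Tv\ge1/(1+\varepsilon)$, and then $\|y-v\|^2\le2\varepsilon$.

The balls of radius $\sqrt{2\varepsilon}$ around the vertices thus cover the unit sphere of $e^\perp$. Their projections onto an $(m-2)$-dimensional subspace of $e^\perp$ cover its unit ball. Comparing volumes shows that there are at least $(2\varepsilon)^{-(m-2)/2}$ vertices.

(b) Let $\phi(1+u)$ interpolate $u^2$ linearly between the points $j/k$ with $|j|\le k$, and let it be infinite for $|u|>1$. Put $h=\lfloor m/4\rfloor$ and $m\rho=2h$.

Let $v\in\mathbb R^h$ be any vector whose entries are midpoints of the $2k$ interpolation intervals. Let $e_h$ be the all-ones vector in $\mathbb R^h$. By continuity, there is a $t\in(0,1)$ for which
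$$
u(v)=(v,\,-v,\,te_h,\,-te_h,\,0,\dots,0)
$$
satisfies $\sum_i\phi(1+u_i(v))=2h$. This point lies on the relative boundary of $V$.

If $v\ne v'$, then in some coordinate a breakpoint lies strictly between $u(v)$ and $u(v')$. Their midpoint therefore satisfies the divergence constraint strictly. Its entries lie in $(-1,1)$, so it is in the relative interior of $V$. No facet contains two of the points $u(v)$, and so $V$ has at least $(2k)^h$ facets. The projection of $X$ onto $e^\perp$ is the polar of $V$ in that subspace, and has at least $(2k)^h$ vertices.

(c) We may assume that $\varepsilon$ is below a suitable absolute constant. For an integer $k\ge1$, put $t_j=1/4+j/(16k)$ for $j=0,\dots,2k$. For each $\sigma\subseteq\{1,3,\dots,2k-1\}$ define a convex function $\chi_\sigma$ as follows. Outside $[1/4,3/8]$ it equals $((u-1/4)^+)^2$. Inside, it interpolates this function linearly between the points $t_j$ with $j$ even or $j\in\sigma$. Let
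$$
\phi_\sigma(1+u)=|u|+\chi_\sigma(u),\qquad u\ge-1 .
$$

For $\xi\in\mathbb R^2$ put $u(\xi)=(\xi_1,\xi_2,-\xi_1-\xi_2,0,\dots,0)$ and
$$
F_\sigma(\xi)=\sum_i\big(|u_i(\xi)|+\chi_\sigma(u_i(\xi))\big).
$$
Then $u(\xi)\in V$ if and only if $F_\sigma(\xi)\le1$. Let $K_\sigma$ be the image of $X$ under $x\mapsto(x_1-x_3,x_2-x_3)$. By the bipolar theorem, its support function is
$$
s_\sigma(\xi)=\sup_{x\in X}x^Tu(\xi)=\inf\{t>0\mid F_\sigma(\xi/t)\le1\}.
$$
Since $F_\sigma\le1$ on the disk of radius $1/8$, the set $K_\sigma$ lies in the disk of radius 8.

Suppose that $j\in\sigma\setminus\sigma'$, and take
$$
\xi=\big(t_j,\ \tfrac12-t_j-\tfrac12\chi_\sigma(t_j)\big).
$$
Then $0<\xi_2\le1/4$ and $\|\xi\|\le1$. Moreover,
$$
F_\sigma(\xi)=1,\qquad F_{\sigma'}(\xi)=1+(16k)^{-2}.
$$
The functions $F_\sigma$ are Lipschitz on the unit disk with an absolute constant. Hence $s_\sigma(\xi)\le1$ and $s_{\sigma'}(\xi)\ge1+c/k^2$, for an absolute $c>0$. The $2^k$ sets $K_\sigma$ therefore have pairwise Hausdorff distance at least $c/k^2$.

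Take $k=\lfloor\sqrt{c/(17\varepsilon)}\rfloor$, and suppose that every $\phi_\sigma$ has an $\varepsilon$-accurate counterpart of size at most $S$. Its planar image has a formulation of size $S+O(1)$. That image lies between $K_\sigma/(1+\varepsilon)$ and $K_\sigma$, so it is within distance $8\varepsilon$ of $K_\sigma$. The images thus have pairwise distance at least $\varepsilon$, and Lemma 4 gives $k=O(S\log(S/\varepsilon))$. Either $S\ge1/\varepsilon$ or $\log(S/\varepsilon)\le2\log(1/\varepsilon)$, and the claim follows in both cases. Q.E.D.

## 6. Implementation and Examples

### 6.1. Implementation

The network of Ajtai et al. (1983) has very large constants. The network of Batcher (1968), with $O(r\log^2 2r)$ comparators, can replace it throughout. This costs one more logarithmic factor in each term of Theorems 1 and 2 other than $D$.

The formulation in Lemma 2 has a constraint matrix with entries in $\{0,\pm1,\pm2\}$ that depends only on $r$ and $k$. The breakpoints appear only on the right-hand side, and the slopes of the divergence functions appear only in the last $L$ rows of (14).

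The theorems bound the size of a formulation, not its solution time, and we have not run numerical experiments. When $\varepsilon$ is far below $m^{-2}$, the term $\varepsilon^{-1/2}$ dominates. In that range the special constructions cited in §1 are smaller for the functions to which they apply.

### 6.2. Example with Many Divergences

A modeler who does not want to commit to one divergence can intersect several regions, for instance from the Cressie–Read family. Take a uniform $q$, with $L=\lceil\sqrt m\rceil$ divergences and $\varepsilon=m^{-1/2}$. The exact counterpart in Corollary 4 of Ben-Tal et al. (2013) has about $m^{3/2}$ nonlinear terms. Theorem 1(a) gives an $\varepsilon$-accurate LP of size $O(D+m\log m)$.

### 6.3. Newsvendor Example

Let $d_i$ be the demand in scenario $i$. Let $v,s,l,c$ be the unit selling price, salvage value, shortage cost and purchase cost, with $v+l\ge s$. Ordering $Q$ units gives the profit
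$$
\min\{(v+l-c)Q-ld_i,\ \ (s-c)Q+(v-s)d_i\}.
$$
Each scenario inequality in Corollary 2 is then a pair of linear inequalities. For every divergence function, maximizing the worst-case expected profit over $\hat U$ is therefore an LP of the size given in Theorem 1.

Let $Q^*$ be a robustly optimal order, and let $\Delta^*$ be the difference between its nominal and worst-case expected profits. By (12), the worst-case expected profit of an optimal order of the LP is within $\varepsilon\Delta^*$ of that of $Q^*$.

## 7. Concluding Remarks

Every closed, convex, nonnegative divergence function admits a safe linear robust counterpart in which the number of scenarios and the complexity of the function contribute additively, up to logarithms. For one divergence, a uniform nominal distribution and $m^{-2+\theta}\le\varepsilon\le1/4$ with $\theta>0$ fixed, the worst-case size apart from the data is of order exactly $m\log(1/\varepsilon)$.

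Three questions remain open. The first is whether the trade-off in $\gamma$ can be removed from Theorem 1(b). The second is whether an exact formulation of size nearly linear in $m+k$ exists for arbitrary real $q$. Theorem 2 needs either few distinct probabilities or a common denominator of moderate bit length. The third concerns the number of inequalities. Theorem 3(c) counts nonzero coefficients, and dense formulations might use far fewer than $\varepsilon^{-1/2}$ inequalities while keeping a logarithmic cost per scenario.

## References

Ajtai M, Komlós J, Szemerédi E (1983) Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1):1–19.

Averkov G, Kaibel V, Weltge S (2018) Maximum semidefinite and linear extension complexity of families of polytopes. *Math. Programming* 167:381–394.

Batcher KE (1968) Sorting networks and their applications. *Proc. AFIPS Spring Joint Comput. Conf.*, 307–314.

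Bayraksan G, Love DK (2015) Data-driven stochastic programming using phi-divergences. *INFORMS TutORials Oper. Res.*, 1–19.

Ben-Tal A, Nemirovski A (1998) Robust convex optimization. *Math. Oper. Res.* 23(4):769–805.

Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26(2):193–205.

Ben-Tal A, El Ghaoui L, Nemirovski A (2009) *Robust Optimization* (Princeton University Press, Princeton, NJ).

Ben-Tal A, den Hertog D, De Waegenaere A, Melenberg B, Rennen G (2013) Robust solutions of optimization problems affected by uncertain probabilities. *Management Sci.* 59(2):341–357.

Caunhye AM, Alem D (2023) Practicable robust stochastic optimization under divergence measures with an application to equitable humanitarian response planning. *OR Spectrum* 45:759–806.

Cormode G, Karnin Z, Liberty E, Thaler J, Veselý P (2023) Relative error streaming quantiles. *J. ACM* 70(5).

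Fawzi H, Saunderson J, Parrilo PA (2019) Semidefinite approximations of the matrix logarithm. *Found. Comput. Math.* 19:259–296.

Fiorini S, Rothvoß T, Tiwary HR (2012) Extended formulations for polygons. *Discrete Comput. Geom.* 48(3):658–668.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Math. Programming* 153:5–11.

Kaibel V, Pashkovich K (2011) Constructing extended formulations from reflection relations. *Proc. IPCO 2011*, 287–300.

Kuhn D, Shafiee S, Wiesemann W (2025) Distributionally robust optimization. *Acta Numerica* 34. arXiv:2411.02549.

Liu M (2026) Unbounded savings in the extension complexity of Cartesian products. Preprint, arXiv:2611.33631.

Matoušek J (2002) *Lectures on Discrete Geometry* (Springer, New York).

Postek K, den Hertog D, Melenberg B (2016) Computationally tractable counterparts of distributionally robust constraints on risk measures. *SIAM Rev.* 58(4):603–650.

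Rote G (1992) The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48:337–361.

Rothvoß T (2013) Some 0/1 polytopes need exponential size extended formulations. *Math. Programming* 142:255–268.

Shapiro A (2017) Distributionally robust stochastic programming. *SIAM J. Optim.* 27(4):2258–2275.

Shitov Y (2014) Sublinear extensions of polygons. Preprint, arXiv:1412.0728.

Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133:167–178.

Ye Q, Xie W (2021) Second-order conic and polyhedral approximations of the exponential cone: Application to mixed-integer exponential conic programs. Preprint, arXiv:2106.09123.
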